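# A Sharp Threshold for the Wisdom of Locally Bayesian Crowds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Locally Bayesian agents treat their local network as the entire network. Li and Tan (2020) conjecture that their beliefs robustly fail to converge when echo chambers coexist with asymmetric local knowledge, as they do in almost every large network. We solve their learning rule on every network and find a sharp threshold. Suppose the network is connected, degrees are large and nearly equal, and each agent's neighbors are linked to one another as if at random with density $p\in(0,1)$. Below $p^*=0.3092\ldots$, the critical parameter of the partial theta function, all agents converge to the truth with probability tending to one. Above it, every agent oscillates forever, with probability one if signals keep arriving. The same threshold governs Erdős–Rényi networks above the connectivity threshold with density bounded away from one. Wisdom returns if each agent's neighbors form several such groups, nearly unlinked to each other, and no group holds more than half of them.

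JEL: D83, D85

Keywords: locally Bayesian learning, wisdom of crowds, clustering, non-convergence, phase transition

## 1 Introduction

Farmers who are unsure about a new seed ask the people they know, and they ask again next season. A careful farmer notices when two of her informants talk to each other, and she avoids counting the same story twice. But she cannot see where her informants hear their other stories. Does a large population of such careful people find the truth?

Li and Tan (2020) give this question a precise form. Their agents remember every report and use Bayes' rule, but each believes that the network consists of herself and her neighbors. These agents learn correctly in social quilts, which are trees of cliques. Any other network has at least one of two defects. It may contain a *simple circle*, a chordless cycle of four or more agents, which makes agents count signals repeatedly. It may also fail *local connection symmetry*, meaning that two linked agents have two unlinked common neighbors, which makes opinions swing. Li and Tan analyze each defect in the absence of the other. Almost every large network has both. For such networks they report simulations and conjecture that non-convergence is robust.

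We show that the answer depends on how densely an agent's neighbors know each other, and that it changes abruptly. Consider connected networks with nearly equal degrees $d\to\infty$, in which the links among each agent's neighbors look random with density $p\in(0,1)$. We assume nothing else about the global structure. There is a threshold
$$p^*=0.3092493386\ldots$$
If $p<p^*$, all agents become certain of the true state, except with a probability exponentially small in $d$. If $p>p^*$ and signals keep arriving, then almost surely every agent swings forever between opposite extremes. With a single signal per agent, each agent does so with probability tending to one. The conjecture therefore fails on one side of the threshold and holds for every agent on the other.

This result has three implications. First, more communication can destroy collective wisdom: a large Erdős–Rényi network finds the truth at density $0.30$ and never settles at density $0.32$. Second, the damage comes from dependence on a single social group. If each agent's neighbors split into separate, internally random groups, none holding more than half of them, the crowd is wise at all group densities in $(0,1)$. Third, failure can come early. In almost every large network with a common information structure, with probability tending to one, all agents are nearly certain of the truth in periods 2, 3 and 4, and all of them nearly rule it out in period 5.

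The mechanism is delayed correction. An agent subtracts from each neighbor's report what she thinks he has already heard from their common friends. She then corrects that subtraction for what those friends heard from each other, and so on. Each correction refers to an earlier period than the last. Weak corrections only slow the growth of confidence, whereas strong ones overshoot.

Methodologically, we eliminate all higher-order beliefs and reduce the rule to one symmetric matrix built from clique counts. In the networks above, this matrix is governed by the partial theta function, and the threshold is the point at which its first two zeros leave the real line. The reduction also yields an explicit condition for wisdom that requires neither randomness nor equal degrees.

### Literature review

The closest work is Li and Tan (2020), whose rule we use without change. They show that two or more simple circles, under local connection symmetry, produce a wrong consensus with positive probability. They also show that, without simple circles, a failure of that symmetry makes some agent oscillate for some sequence of signals. Li and Tan (2021) study agents with a limited depth of reasoning. We treat large networks in which the two defects interact.

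Our criterion for success follows Golub and Jackson (2010): errors should vanish as the network grows. When agents average with equal weights as in DeGroot (1974), every large connected network with nearly equal degrees meets it, and homophily affects the speed of convergence (Golub and Jackson 2012). Molavi, Tahbaz-Salehi, and Jadbabaie (2018) study rules without recall, and Mossel, Sly, and Tamuz (2015) study Bayesian agents who know the network. Eyster and Rabin (2014) show that removing redundancy requires negative weights on some observations. Such weights cause the oscillation here.

We borrow several mathematical ideas. Without triangles, our matrix is the one in the Ihara–Bass formula (Bass 1992), which Watanabe and Fukumizu (2011) connect to belief propagation. Our notion of randomness is that of Chung, Graham, and Wilson (1989), applied to neighborhoods. Adding up estimates over neighborhoods to control a global spectrum is Garland's (1973) method; see also Oppenheim (2018). The constant $p^*$ is known from Katkova, Lobova, and Vishnyakova (2003) and Kostov and Shapiro (2013). Kostov (2019) locates non-real zeros of the partial theta function, and we follow that literature in comparing the function with the full theta function. We need to compare the moduli of real and non-real zeros, which we do directly.

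Section 2 describes the model and Section 3 solves the learning rule. Section 4 establishes the threshold, and Section 5 studies the first few periods. Proofs are in the Appendix.

## 2 The model

### 2.1 Network and information

There are $n\ge2$ agents in a connected undirected network with adjacency matrix $A$. Agent $i$'s neighbors form the set $\mathrm N_i$. For a clique $Q$, let $\mathrm N_Q$ be the set of agents outside $Q$ who are linked to all of its members.

The state lies in a finite set $S$ with at least two elements. The prior is uniform and the true state is $s^*$. Agent $i$ receives a signal $x^i_t$ in each period $0\le t<T$, where $1\le T\le\infty$. Given the state, signals are independent across agents and periods. Each agent's signals have a fixed distribution with finite support. We condition on these distributions and require them to be uniformly informative.

**Assumption 1.** *There is $\eta>0$ such that each signal of each agent has probability at least $\eta$ in every state, and her signal distributions in any two states are at least $\eta$ apart in total variation.*

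Fix distinct states $s,s'$. Let $\alpha^i_t$ be the log-likelihood ratio of $x^i_t$ for $s$ against $s'$, with $\alpha^i_t=0$ for $t\ge T$. For $t<T$, this variable is bounded by $\log(1/\eta)$ in absolute value and takes no single value with probability above $1-\eta$. If $s=s^*$, its mean is at least $2\eta^2$ by Pinsker's inequality.

### 2.2 Learning

Let $\beta^i_t$ be agent $i$'s log odds of $s$ against $s'$, which she reports in period $t$. To identify what is new in a report, agents also keep higher-order estimates. These depend only on the clique of agents involved, and we write them as $\beta^Q_t$, with $\beta^{\{i\}}_t=\beta^i_t$. Li and Tan show that locally Bayesian learning is the following recursion.[^1] All estimates start at $\beta^Q_0=0$, and for every nonempty clique $Q$,
$$\beta^Q_{t+1}=\beta^Q_t+\sum_{h\in Q\cup \mathrm N_Q}\left(\beta^h_t-\beta^{Q\cup\{h\}}_t\right)+\begin{cases}\alpha^i_t&\text{if }Q=\{i\},\\0&\text{if }|Q|\ge2.\end{cases}\tag{1}$$

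[^1]: See equations (2)–(5), Proposition 1 and Lemma 4 in the March 2019 version of their paper. The conjecture is in Section 5.2.

**Definition 1.** *Agents **reach consensus on** a state if the probability that each of them assigns to it tends to one as $t\to\infty$. Agent $i$ **oscillates** if, for every pair of states, $\beta^i_t$ tends to $+\infty$ along one set of periods and to $-\infty$ along another, and both sets have positive lower density.*

An oscillating agent's belief has no limit, and she nearly rules out the truth a positive fraction of the time.

Throughout, $C$ and $c$ are positive constants that may change between occurrences. In stated results they depend only on $\eta$, $|S|$, and any fixed shares and densities.

## 3 Solving the learning rule

### 3.1 Eliminating higher-order beliefs

Let $K_m(i)$ be the number of ordered $m$-tuples of distinct neighbors of $i$ that form a clique. For a link $ij$, define $K_m(ij)$ in the same way using common neighbors of $i$ and $j$, with $K_0(ij)=1$. For a complex variable $\lambda$, set
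$$W_{ij}(\lambda)=\sum_{m\ge0}\frac{(-1)^mK_m(ij)}{(\lambda+1)(\lambda+2)\cdots(\lambda+m+1)}\tag{2}$$
on links, and $W_{ij}=0$ otherwise. With $\mathbf 1$ the vector of ones, define the symmetric matrix
$$M(\lambda)=\left(1-\lambda^{-1}\right)I-W(\lambda)+\lambda^{-1}\operatorname{diag}\big(W(\lambda)\mathbf 1\big).\tag{3}$$
Let $\hat\beta(\lambda)=\sum_t\beta_t\lambda^{-t}$ and $\hat\alpha(\lambda)=\sum_t\alpha_t\lambda^{-t}$ be the transforms of the vectors of reports and signals.

**Proposition 1.** *In every network, for all sufficiently large $|\lambda|$,*
$$\hat\beta(\lambda)=\lambda^{-1}M(\lambda)^{-1}\hat\alpha(\lambda).\tag{4}$$

**Example 1.** Take four agents with every link except $13$, and suppose agent 3 receives no signals. Then $W_{32}=W_{34}=1/(\lambda+2)$. The third row of $\lambda M\hat\beta=\hat\alpha$ gives $\beta^3_{t+1}=\beta^2_t+\beta^4_t-\beta^3_t$. If agents 2 and 4 hold fixed beliefs, agent 3 alternates between two values. This is the opinion swing in Li and Tan's diamond with a link. $\diamond$

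### 3.2 From modes to beliefs

The right side of (4) is meromorphic for $|\lambda|>1$. We call a pole of $M^{-1}$ in this region a *mode*. The largest modes determine long-run beliefs. A positive mode with positive weights produces consensus.

**Lemma 1.** *Let $R>2$ and suppose that:*

*(a) $M$ has no pole with $|\lambda|\ge R$, and $M(R)$ has a negative eigenvalue;*

*(b) whenever $|\lambda|\ge R$ and $M(\lambda)v=0$ with $v\ne0$, the number $\lambda$ is real and positive and $v^*M'(\lambda)v\ne0$.*

*Then there is a largest real mode $\lambda_*>R$, and $M(\lambda_*)$ is positive semidefinite. Suppose also that:*

*(c) the kernel of $M(\lambda_*)$ is spanned by a positive vector $v$, normalized so that $\sum_jv_j=1$.*

*Then agents reach consensus on $s^*$ with probability at least $1-C\exp(-c/\max_jv_j)$. If $T=\infty$, they almost surely reach consensus on some state.*

A mode that no positive mode can match produces oscillation.

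**Lemma 2.** *Suppose row $i$ of $M^{-1}$ has a pole at a mode $\mu$, and no mode lies in $[|\mu|,\infty)$. If the leading Laurent coefficient of that row at $\mu$ has $L$ nonzero entries, then agent $i$ oscillates with probability at least $1-C/\sqrt{LT}$. For $T=\infty$ this probability is one.*

## 4 When is a large crowd wise?

### 4.1 Small overlaps

Let $\rho$ and $\rho_-$ be the largest and smallest eigenvalues of $A$. Let $\Delta$ be the largest degree, and $\tau$ the largest number of common neighbors of two linked agents.

**Proposition 2.** *Suppose that*
$$\frac{\tau+2}{\rho}+\frac{\Delta+1}{\rho^2}\le\frac1{12}\qquad\text{and}\qquad\rho_-\ge-\frac34\rho.$$
*For every $T$, agents reach consensus on $s^*$ with probability at least $1-Ce^{-c\rho}$. If $T=\infty$, they almost surely reach consensus on some state.*

Recall that $\rho$ is at least the average degree. The conditions say that linked agents share relatively few friends, that no hub dominates, and that the network is far from bipartite. They allow any number of simple circles and failures of local connection symmetry. Agents still count signals repeatedly, but no agent's signals receive much weight.

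### 4.2 The threshold

We now let neighborhoods overlap substantially. For sets of agents $X,Y$, let $e(X,Y)$ count the ordered linked pairs in $X\times Y$.

**Definition 2.** *Fix shares $\pi_1,\dots,\pi_k>0$ that sum to one, and densities $p_1,\dots,p_k\in(0,1)$. A sequence of connected networks is **locally random** with these parameters if there are numbers $d\to\infty$ with the following property. Each $\mathrm N_i$ can be partitioned into groups $\mathrm N_{i,\ell}$ of sizes $\pi_\ell d+o(d)$ such that, for all $X,Y\subseteq \mathrm N_i$,*
$$e(X,Y)=\sum_{\ell=1}^kp_\ell\,|X\cap \mathrm N_{i,\ell}|\,|Y\cap \mathrm N_{i,\ell}|+o(d^2).\tag{5}$$
*The errors are uniform in $i$, $X$ and $Y$.*

The definition is deterministic, and it does not restrict $n$ relative to $d$. Apart from connectedness, it concerns only what agents observe. Here are three examples.

- Typical Erdős–Rényi networks of fixed density $p$ are locally random with one group.
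- So is a society of any number of villages, each a copy of such a network, joined by arbitrary ties that add $o(d)$ neighbors per agent.
- The Cartesian product of two copies of such a network has two equal groups. Think of each agent as having both colleagues and residential neighbors.

To see where the threshold comes from, take one group of density $p$. A fraction $p^{m(m-1)/2}$ of the $m$-tuples of an agent's neighbors are cliques. Proposition 1 then suggests that a typical report follows
$$\beta_{t+1}\approx d\,\beta_t-p\,d^2\beta_{t-1}+p^3d^3\beta_{t-2}-p^6d^4\beta_{t-3}+\cdots.$$
Solutions proportional to $(d/w)^t$ correspond to zeros of the *partial theta function*
$$F_p(w)=\sum_{m\ge0}p^{m(m-1)/2}(-w)^m=1-w+pw^2-p^3w^3+\cdots.\tag{6}$$
The zeros nearest the origin give the fastest growth.

**Lemma 3.** *Let $p\in(0,1)$. There is a constant $p^*=0.3092493386\ldots$ such that:*

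1. *If $p<p^*$, then $F_p$ has a simple positive zero whose modulus is strictly smaller than that of every other zero.*
2. *If $p>p^*$, then $F_p$ has a non-real zero $w_0$ such that $F_p>0$ on $[0,|w_0|]$.*
3. *For every $p$, the function $1-F_p$ maps the upper half of the open unit disc into the open upper half-plane. Its derivative is positive on $(-1,1)$, and $1-F_p(u)>u/2$ for $0<u\le1$.*

The approximate recursion is only a guide, because the long run takes $t\to\infty$ in a fixed network, where small errors compound. Our main result shows that its prediction is nevertheless right for every agent.

**Theorem 1.** *Consider a locally random sequence. The following hold for all sufficiently large $d$ and every $T$.*

1. *Suppose $k=1$ and $p_1<p^*$. Then agents reach consensus on $s^*$ with probability at least $1-Ce^{-cd}$. If $T=\infty$, they almost surely reach consensus on some state.*
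2. *Suppose $k=1$ and $p_1>p^*$. Then each agent oscillates with probability at least $1-C/\sqrt{dT}$. If $T=\infty$, almost surely all agents oscillate.*
3. *Suppose $\max_\ell\pi_\ell\le1/2$. Then the conclusion of part 1 holds, whatever the densities.*

**Corollary 1.** *Form each link independently with probability $p_n$, where $np_n-\log n\to\infty$ and $p_n\to p\in[0,1)$. With probability tending to one, the network satisfies the conclusion of part 1 if $p<p^*$, and that of part 2 if $p>p^*$, with $d=np_n$.*

The uniform distribution on networks is the case $p_n=1/2$. Thus, in almost every network, an endless supply of informative signals leaves every agent oscillating. Yet each agent would learn the state if she ignored her neighbors.

Overall density does not decide the outcome. A society of many villages with internal density $1/2$ can be arbitrarily sparse, and it still oscillates. Nor does the clustering coefficient decide it. One group of density $0.35$ gives clustering $0.35$ and oscillation. Two equal groups of density $0.9$ give clustering $0.45$ and wisdom. With several groups, each passes on reports that the others cannot anticipate, and these outgrow the delayed corrections.

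## 5 When errors come early

Theorem 1 concerns the long run. The next result describes any fixed period, and it does not require local randomness.

Suppose $d\to\infty$ and $K_m(i)/d^m\to\kappa_m$ uniformly in $i$ for each $m\ge1$, with $\kappa_1=1$. Thus $\kappa_2$ is the limiting clustering coefficient. Set $\kappa_0=1$, and define $\gamma_t$ by the formal identity
$$\sum_{t\ge0}\gamma_tw^t=\Big(\sum_{m\ge0}\kappa_m(-w)^m\Big)^{-1}.\tag{7}$$

**Proposition 3.** *In addition, let all agents have the same fixed information structure. Take $s=s^*$ and write $\bar\alpha=\mathbb E\alpha^i_0>0$.*

1. *For each fixed $t\ge1$, $\beta^i_{t+1}/d^t\to\gamma_t\bar\alpha$ in probability, uniformly in $i$. If $\log n=o(d)$, the largest error over all agents tends to zero in probability.*
2. *If $\kappa_2\le1/4$, every $\gamma_t$ is positive.*
3. *If $\kappa_m=p^{m(m-1)/2}$ with $p^*<p<1$, some $\gamma_t$ is negative.*

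**Example 2.** In the uniform random network, $\kappa_2=1/2$, $\kappa_3=1/8$ and $\kappa_4=1/64$. Equation (7) gives:

| Period $t+1$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| $\gamma_t$ | $1$ | $1/2$ | $1/8$ | $-1/64$ |

With probability tending to one, everyone is nearly certain of the truth in periods 2 through 4, and everyone gives it almost no weight in period 5. No unlucky signals are needed. The corrections act on correct evidence and reverse its sign. $\diamond$

## 6 Conclusion

Networks with both of Li and Tan's defects can behave in opposite ways. When neighborhoods are locally random with one group, a single density separates wisdom from permanent oscillation. Membership in several groups restores wisdom if no group holds a majority of an agent's neighbors.

We have not classified all networks. In particular, we leave open the critical density $p=p^*$, and the case in which one group holds more than half, but not all, of an agent's neighbors. Proposition 1 applies to both.

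## A Appendix: The partial theta function and proofs

### A.1 The partial theta function

In this subsection, $\mathrm i=\sqrt{-1}$ and $p=e^{-\epsilon}$. Let $\Theta(w)$ be the series (6) summed over all $m\in\mathbb Z$. Separating the negative indices gives
$$F_p(w)=\Theta(w)+\frac pw\,F_p(p^2/w).\tag{8}$$
Jacobi's triple product and Poisson summation give
$$\Theta(w)=\prod_{j\ge1}(1-p^j)(1-p^{j-1}w)(1-p^j/w),\tag{9}$$
$$\Theta(-p^{1/2}e^{\xi})=\sum_{m\in\mathbb Z}e^{-\epsilon m^2/2+m\xi}=\sqrt{2\pi/\epsilon}\,\sum_{j\in\mathbb Z}e^{(\xi+2\pi \mathrm ij)^2/(2\epsilon)}.\tag{10}$$
If $Z$ is standard normal and $|u|<\sqrt p$, a geometric expansion gives $F_p(u)=\mathbb E\,(1+up^{-1/2}e^{\mathrm i\sqrt\epsilon Z})^{-1}$. Hence
$$\operatorname{Re}F_p(u)\ge1/2\quad\text{for }|u|\le\sqrt p,\tag{11}$$
with strict inequality in the interior.

**Proof of Lemma 3:**

*Step 1: Real zeros.* The function $F_p$ is positive on $(-\infty,0]$ termwise, and on $[0,1]$ by pairing consecutive terms. It is positive on $[p^{-1},p^{-2}]$ by (8), (9) and (11).

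On $[1,p^{-1}]$, put $u=pw$. The first four terms of (6) sum to $(1-u)(1+u+u^2-u/p)$, and the remaining alternating tail is positive. So there is no zero in this interval if $p\ge1/3$. On the other hand, $F_{1/4}(2)<0$.

Define $p^*\in[1/4,1/3)$ as the largest $p$ for which $F_p(w)\le0$ at some $w\in[1,p^{-1}]$. For $p>p^*$, we have $F_p>0$ on $(-\infty,p^{-2}]$.

For $p\le p^*$ and $1\le w\le1/p^*$, the series for $\partial F_p(w)/\partial p$ alternates and begins with $w^2$. The ratios of consecutive absolute terms are at most $3p^2w<1$, so the derivative is positive. Thus for $p<p^*$, the function $F_p$ is negative somewhere in $(1,p^{-1})$ and has two distinct zeros there.

*Step 2: If $p\le1/2$, exactly two zeros satisfy $|w|<p^{-3/2}$, counting multiplicity.* On the boundary circle,
$$F_p(p^{-3/2}e^{\mathrm i\theta})=p^{-2}e^{2\mathrm i\theta}\sum_{j\ge-2}(-1)^jp^{j^2/2}e^{\mathrm ij\theta}.$$
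By the argument principle, it suffices to show that the last sum has positive real part. By symmetry, take $0\le\theta\le\pi$.

Complete the sum to all $j\in\mathbb Z$ and apply (10). Its real part, divided by $p^{9/2}$, is at least
$$\sqrt{2\pi/\epsilon}\,e^{9\epsilon/2}e^{-(\pi-\theta)^2/(2\epsilon)}+\cos3\theta-\frac{p^{7/2}}{1-p^{9/2}}\;\ge\;f(\theta)+\cos3\theta-0.1,$$
where $f(\theta)=68\,e^{-(\pi-\theta)^2/(2\log2)}$. We used $\epsilon\ge\log2$. The following are lower bounds:

| $\theta$ | 0.48 | 0.62 | 0.72 | 0.80 |
|---|---|---|---|---|
| $f(\theta)$ | 0.40 | 0.69 | 0.98 | 1.29 |
| $\cos3\theta$ | 0.13 | $-0.29$ | $-0.56$ | $-0.74$ |

The function $f$ is positive and increasing on $[0,\pi]$, and $\cos3\theta$ decreases on $[0,0.8]$. Hence $f(\theta)+\cos3\theta>0.1$ on each of the five intervals cut out by these points.

Steps 1 and 2 prove part 1. They also prove part 2 for $p\le1/2$.

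Kostov and Shapiro (2013) show that $\sum_jq^{j(j+1)/2}x^j$ has a double zero $x=-7.5032\ldots$ at $q=0.3092493386\ldots$. So $F_q$ has a double zero at $-qx=2.32\ldots\in[1,1/q]$. This is impossible for $q>p^*$ by Step 1 and for $q<p^*$ by Steps 1 and 2. Hence $q=p^*$.

*Step 3: If $p\ge1/2$, then $F_p>0$ on $[0,4]$.* Now $\epsilon<0.7$. For $1\le w\le4$, use (10) with $\xi=\log w+\epsilon/2+\mathrm i\pi$. Since $0\le\operatorname{Re}\xi\le1.74$,
$$|\Theta(w)|\le2.01\sqrt{2\pi/\epsilon}\,e^{-3.4/\epsilon}<0.05.$$
By (11), the other term in (8) is at least $p/(2w)\ge1/16$.

*Step 4: If $p\ge1/2$, some zero satisfies $|w|<4$.* Write $w=-p^{3/2}e^\zeta$, with $\zeta$ in the rectangle $0\le\operatorname{Re}\zeta\le3$, $0\le\operatorname{Im}\zeta\le2.7$. By (8) and (10),
$$F_p(w)=e^{\epsilon/2-\zeta}\left[\sqrt{2\pi/\epsilon}\,e^{\zeta^2/(2\epsilon)}\big(1+\delta(\zeta)\big)-H(\zeta)\right].$$
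Here $H(\zeta)=F_p(-p^{1/2}e^{-\zeta})=\sum_{j\ge0}e^{-\epsilon j^2/2-j\zeta}$. The function $\delta$ is continuous and satisfies
$$|\delta(\zeta)|\le\sum_{j\ne0}e^{-2\pi j(\operatorname{Im}\zeta+\pi j)/\epsilon}<0.02.$$
By (11) and an integral comparison, $1/2\le\operatorname{Re}H\le|H|\le1+\sqrt{\pi/(2\epsilon)}$.

Using principal logarithms, define real continuous functions $X,Y$ on the rectangle by
$$-X+\mathrm iY=2\pi \mathrm i+\log\big(\sqrt{\epsilon/(2\pi)}\,H\big)-\log(1+\delta).$$
The bounds above give $0<X\le\log(2\sqrt{2\pi/\epsilon})+0.03$ and $4<Y<8$. In particular, $\epsilon X<1.3$ and $\epsilon Y<5.6$.

The principal square root $\Phi(\zeta)=\sqrt{2\epsilon(-X+\mathrm iY)}$ lies in the first quadrant, and
$$(\operatorname{Re}\Phi)^2=\epsilon\big(\sqrt{X^2+Y^2}-X\big)\le8\epsilon,\qquad(\operatorname{Im}\Phi)^2=\epsilon\big(\sqrt{X^2+Y^2}+X\big)<7.1.$$
So $\Phi$ maps the rectangle into itself. By Brouwer's theorem it has a fixed point, at which $F_p(w)=0$. At that point,
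$$|w|\le\exp\big(\sqrt{8\epsilon}-3\epsilon/2\big)\le e^{4/3}<4.$$
By Step 3 and positivity on the negative axis, this zero is non-real. This completes part 2.

*Step 5: Part 3.* We have $1-F_p(u)=uF_p(pu)$, so (11) gives the last claim.

Next, for $0\le\theta\le\pi$,
$$\operatorname{Im}F_p(-e^{\mathrm i\theta})=\sin\tfrac\theta2\sum_{m\ge1}p^{\binom m2}\cos(m-\tfrac12)\theta+\cos\tfrac\theta2\sum_{m\ge1}p^{\binom m2}\sin(m-\tfrac12)\theta.$$
By (9), the first sum equals $\cos(\theta/2)\prod_{j\ge1}(1-p^j)|1+p^je^{\mathrm i\theta}|^2\ge0$. The second is nonnegative by summation by parts. Indeed, its weights decrease, and for $\theta>0$,
$$\sum_{m=1}^J\sin(m-\tfrac12)\theta=\frac{\sin^2(J\theta/2)}{\sin(\theta/2)}\ge0.$$
The maximum principle gives $\operatorname{Im}F_p(-u)>0$ in the open upper half-disc. By conjugation, $\operatorname{Im}(1-F_p(u))>0$ there too. Finally, a real analytic function with this property has positive derivative on $(-1,1)$, as its first nonconstant Taylor term at each point shows. ∎

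### A.2 Proofs

We write $\|\cdot\|_2$ for the Euclidean norm and its operator norm, and $\|\cdot\|_\infty$ for the largest absolute entry of a vector or the largest absolute row sum of a matrix. For symmetric matrices, real or complex, $\|\cdot\|_2\le\|\cdot\|_\infty$.

We use the Kolmogorov–Rogozin inequality (Rogozin 1961) in the following form. Take $m$ independent, finitely supported real variables, none of which takes a single value with probability above $1-\eta$. Their sum takes any given value with probability at most $C/\sqrt m$. The bound extends to linear combinations with nonzero complex coefficients, by rotating and taking real parts. By conditioning on all but $m$ terms, it also shows that a convergent infinite combination has no atom.

**Proof of Proposition 1:** Recursion (1) is a finite linear system with bounded inputs, so all transforms converge for large $|\lambda|$. Define
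$$D_Q=(\lambda+|Q|-1)\hat\beta^Q-\sum_{j\in Q}\hat\beta^j.$$
Transforming (1) gives $D_Q=\sum_{h\in \mathrm N_Q}(\hat\beta^h-\hat\beta^{Q\cup\{h\}})$, with the additional term $\hat\alpha^i$ when $Q=\{i\}$. The definition of $D_{Q\cup\{h\}}$ gives
$$\hat\beta^h-\hat\beta^{Q\cup\{h\}}=\frac{(\lambda+|Q|-1)\hat\beta^h-\sum_{j\in Q}\hat\beta^j-D_{Q\cup\{h\}}}{\lambda+|Q|}.$$
Start from $D_{\{i\}}=(\lambda-1)\hat\beta^i$ and substitute repeatedly. The process ends at maximal cliques and yields
$$(\lambda-1)\hat\beta^i=\hat\alpha^i+\sum_{m\ge1}\frac{(-1)^{m-1}}{(\lambda+1)\cdots(\lambda+m)}\sum_{(j_1,\dots,j_m)}\Big[(\lambda+m-1)\hat\beta^{j_m}-\hat\beta^i-\sum_{q<m}\hat\beta^{j_q}\Big].$$
The inner sum runs over ordered $m$-cliques in $\mathrm N_i$. Permuting positions preserves this set, so the inner sum equals $\sum_{j\in \mathrm N_i}K_{m-1}(ij)(\lambda\hat\beta^j-\hat\beta^i)$. Therefore
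$$(\lambda-1)\hat\beta^i=\hat\alpha^i+\sum_jW_{ij}(\lambda\hat\beta^j-\hat\beta^i),$$
which is $\lambda M\hat\beta=\hat\alpha$. Since $M\to I$ as $\lambda\to\infty$, (4) follows. ∎

**Proof of Lemma 1:** For real $\lambda\ge R$, the matrix $M(\lambda)$ is real symmetric, and it tends to $I$. By (a), there is a largest $\lambda_*>R$ at which it is singular, and it is positive semidefinite there. By (b), all other modes have smaller modulus.

Assume (c). The function $v^\top M(\lambda)v$ vanishes at $\lambda_*$ and is positive to its right. So $v^\top M'(\lambda_*)v>0$ by (b). Decompose the space into the span of $v$ and its orthogonal complement. The off-diagonal blocks of $M$ are $O(\lambda-\lambda_*)$, and the block on the complement is invertible near $\lambda_*$. Block inversion shows that the pole is simple, with residue $vv^\top/(v^\top M'(\lambda_*)v)$.

By (4), for some $C_0>0$,
$$\beta^i_t/\lambda_*^t\to C_0v_iZ,\qquad Z=\sum_j\sum_{u<T}v_j\lambda_*^{-u}\alpha^j_u.$$
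If $s=s^*$, then $\mathbb EZ\ge2\eta^2$. The squared weights in $Z$ sum to at most $\frac43\max_jv_j$. Hoeffding's inequality and a union bound over $s'$ give the probability bound.

If $T=\infty$, then $Z$ has no atom for any pair of states. So almost surely a unique state maximizes $\sum_{j,u}v_j\lambda_*^{-u}\log\Pr(x^j_u\mid s)$, and agents reach consensus on it. ∎

**Proof of Lemma 2:** Let the row vector $y$ be the leading Laurent coefficient. By (4), $\hat\beta^i$ has a pole at $\mu$ unless $y\hat\alpha(\mu)=0$. This expression combines $LT$ independent signals with nonzero coefficients. The probability that it vanishes for some pair of states is therefore at most $C/\sqrt{LT}$.

Otherwise, fix a pair of states. Let $\varrho\ge|\mu|$ be the largest modulus of a pole of $\hat\beta^i$, and let $m+1$ be the highest order of a pole of that modulus. Subtracting principal parts gives
$$\beta^i_t=t^m\varrho^t\big(P_t+o(1)\big),\qquad P_t=\sum_qa_q\omega_q^t.$$
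The sum is finite and real, the $a_q$ are nonzero, and the $\omega_q$ are distinct numbers of modulus one. By hypothesis, none equals $1$.

Thus $P_t$ is bounded, its time average is zero, and the time average of $P_t^2$ is $\sum_q|a_q|^2>0$. Its positive and negative parts therefore both have time averages bounded away from zero. For some $\delta>0$, each of the sets $\{t:P_t>\delta\}$ and $\{t:P_t<-\delta\}$ has positive lower density. Since $\varrho>1$, the agent oscillates. ∎

**Proof of Proposition 2:** Put $\lambda=\rho\xi$ and $\Psi=(\lambda+1)W$. For $|\xi|>1/12$, let $q=(\tau+2)/|\lambda|<1$. Since $K_m(ij)\le\tau(\tau-1)\cdots(\tau-m+1)$, equation (2) gives $|\Psi_{ij}-1|\le q/(1-q)$ on links. By (3),
$$\frac{\lambda+1}{\rho}M=\xi I-\frac A\rho+E(\xi),\qquad\rho E=A-\Psi+\lambda^{-1}\big(\operatorname{diag}(\Psi\mathbf 1)-I\big).$$
Entrywise domination gives $\|A-\Psi\|_2\le\rho q/(1-q)$. Hence
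$$\|E(\xi)\|_2\le\frac{q+(\Delta+1)/(\rho|\lambda|)}{1-q}\le\frac1{12|\xi|-1}.\tag{12}$$

We apply Lemma 1 with $R=7\rho/8$, noting that $\rho\ge24$. For $|\xi|\ge7/8$, the bound (12) is at most $2/19<1/8$. Testing against the leading eigenvector of $A$ proves (a).

For (b), let $v$ be a unit null vector at some $\xi_0$ with $|\xi_0|\ge7/8$. Put $a=v^*Av/\rho$ and $h(\xi)=\xi-a+v^*E(\xi)v$. Since $h(\xi_0)=0$, we have $|\xi_0-a|<1/8$. So $|a|>3/4$, and the assumption on $\rho_-$ gives $a>3/4$.

On the disc $|\xi-a|\le1/3$, (12) gives $\|E\|_2<1/4$. By Rouché's theorem, $h$ has exactly one zero in this disc, counting multiplicity. Since $h$ is real on the real axis, that zero is real. Thus $\xi_0$ is positive and simple, which proves (b).

At $\lambda_*$, we have $17/19\le\Psi_{ij}\le21/19$ on links. The Perron–Frobenius theorem gives (c). Row $i$ of $M(\lambda_*)v=0$ gives $(\lambda_*-\lambda_*^{-1})v_i\le21/19$, so $v_i\le2/\rho$. ∎

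**Proof of Theorem 1:** All errors below are uniform over agents, links, and $w$ in any fixed bounded set.

*Step 1: Counting cliques.* Fix $m\ge1$ and functions $f_1,\dots,f_m:\mathrm N_i\to[-1,1]$. Summing over ordered $m$-cliques in $\mathrm N_i$,
$$\sum_{(j_1,\dots,j_m)}\prod_qf_q(j_q)=\sum_\ell p_\ell^{\binom m2}\prod_q\sum_{j\in \mathrm N_{i,\ell}}f_q(j)+o(d^m).\tag{13}$$
This is the standard counting lemma. To prove it, note that (5) extends by linearity from sets to bounded functions. Write the clique indicator as a product of adjacency entries. Replace these one at a time by $p_\ell$ for a pair within group $\ell$, and by zero for a pair across groups. Holding the other $m-2$ agents fixed shows that each replacement changes the sum by $o(d^m)$.

Let $B_m$ be the symmetric matrix with entries $K_{m-1}(ij)/d^m$ on links and zero elsewhere. In particular, $B_1=A/d$. By (13), its row sums satisfy
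$$K_m(i)/d^m\to\kappa_m:=\sum_\ell\pi_\ell^mp_\ell^{\binom m2}.$$
Taking $f_1$ to be the sign of the deviation and the other functions equal to one gives
$$\sum_\ell\sum_{j\in \mathrm N_{i,\ell}}\Big|B_m(i,j)-\pi_\ell^{m-1}p_\ell^{\binom m2}/d\Big|=o(1).\tag{14}$$

Define the positive semidefinite matrices
$$\Pi_\ell=(\pi_\ell d)^{-2}\sum_h\mathbf 1_{\mathrm N_{h,\ell}}\mathbf 1_{\mathrm N_{h,\ell}}^\top,$$
where $\mathbf 1_X$ is the indicator vector of $X$. Their row sums are bounded. We claim that for each $m\ge1$,
$$\Big\|B_m-\sum_\ell\pi_\ell^mp_\ell^{\binom m2}\Pi_\ell\Big\|_2\to0.\tag{15}$$

First let $m\ge2$. For $i,j\in \mathrm N_h$, count the ordered $m$-cliques in $\mathrm N_h$ that begin with $(i,j)$. Subtract $p_\ell^{\binom m2}(\pi_\ell d)^{m-2}$ if both agents lie in $\mathrm N_{h,\ell}$. Call the resulting symmetric matrix $E^h$, and extend it by zero. The matrix in (15) is $d^{-m}\sum_hE^h$.

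The entries of $E^h$ are $O(d^{m-2})$, and (13) gives $|f^\top E^hf|\le o(d^m)\|f\|_\infty^2$ for real $f$. A unit eigenvector $f$ with eigenvalue $\nu\ne0$ satisfies $\|f\|_\infty=O(d^{m-3/2}/|\nu|)$. Hence $|\nu|^3=o(d^{3m-3})$, so $\|E^h\|_2=o(d^{m-1})$. Each agent belongs to $O(d)$ neighborhoods. Summing quadratic forms gives $\|\sum_hE^h\|_2=o(d^m)$, which is (15).

Now let $m=1$. For distinct pairs $(\pi,p)$, the sequences $(\pi^{m-1}p^{\binom m2})_{m\ge2}$ have different orders of decay and are linearly independent. So there are finitely many constants $b_m$, with $m\ge2$, such that $\sum_mb_m\pi_\ell^{m-1}p_\ell^{\binom m2}=1$ for every $\ell$. By (14), $\|B_1-\sum_mb_mB_m\|_\infty\to0$. The claim follows from the case $m\ge2$.

*Step 2: Approximating $M$.* Given $\theta>0$, choose $J$ with $\kappa_J<\theta^J$. Since $K_{m+m'}(i)\le K_m(i)K_{m'}(i)$, for large $d$ we obtain
$$K_m(ij)\le K_m(i)\le C_\theta(\theta d)^m\quad\text{for all }m.$$
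Also, (5) and $p_\ell<1$ imply that every clique has size $o(d)$. So when $\lambda=d/w$, each denominator factor in a nonzero term of (2) has modulus at least $|\lambda|/2$. Taking $\theta$ small makes the tails uniformly geometric. Therefore
$$W_{ij}(d/w)=\frac wd\Big[\sum_{m\ge0}(-w)^m\frac{K_m(ij)}{d^m}+o(1)\Big]\tag{16}$$
on links, with a bounded bracket.

Write $\mathcal M(w)=M(d/w)$. On any fixed disc it is analytic for large $d$, with $\mathcal M(0)=I$. Its diagonal entries are $1+O(|w|/d)$, and its entries on links are $O(|w|/d)$. By (16),
$$\Big\|\mathcal M(w)-I-\sum_{m\ge1}(-w)^mB_m\Big\|_\infty\to0.\tag{17}$$
Put $\varphi_\ell(w)=1-F_{p_\ell}(\pi_\ell w)$ and $F=1-\sum_\ell\varphi_\ell$. Step 1 and the tail bound give
$$\Big\|\mathcal M(w)-I+\sum_\ell\varphi_\ell(w)\Pi_\ell\Big\|_2\to0,\qquad\|\mathcal M(w)\mathbf 1-F(w)\mathbf 1\|_\infty\to0.\tag{18}$$
If $k=1$, write $B=B_1$, $\varphi=\varphi_1$ and $p=p_1$. Then $\Pi_1=B^2$, and (14), (15) and (17) give
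$$\|\mathcal M(w)-I+\varphi(w)B\|_\infty\to0,\qquad\|B^2-B\|_2\to0.\tag{19}$$

*Step 3: In parts 1 and 3, the largest modes are positive.* We first identify the smallest positive zero $w_*$ of $F$.

In part 1, it is given by Lemma 3.1. In part 3, let $\bar\pi=\max_\ell\pi_\ell$. By Lemma 3.3, each $\varphi_\ell$ increases on $[0,1/\bar\pi]$, and
$$\sum_\ell\varphi_\ell(1/\bar\pi)>\frac1{2\bar\pi}\ge1.$$
So $w_*<1/\bar\pi$. In both cases,
$$\sum_\ell\varphi_\ell(w_*)=1,\qquad\varphi_\ell(w)<\varphi_\ell(w_*)\ \text{ for }0\le w<w_*.\tag{20}$$

Fix $r>w_*$ close enough that $F(r)<0$. In part 1, also require that $w_*$ be the only zero of $F$ with $|w|\le r$. In part 3, require $r<1/\bar\pi$. We apply Lemma 1 with $R=d/r$. Condition (a) follows from (18), since $\mathbf 1^\top\mathcal M(r)\mathbf 1/n\to F(r)<0$.

Suppose (b) fails along a subsequence, at points $w_d$ with $|w_d|\le r$ and unit null vectors $v_d$. Passing to a further subsequence, let $w_d\to w_\infty$ and $v_d^*\Pi_\ell v_d\to a_\ell\ge0$. By (18), the scalar functions $h_d(w)=v_d^*\mathcal M(w)v_d$ converge locally uniformly to $h=1-\sum_\ell a_\ell\varphi_\ell$. Moreover, $h(w_\infty)=0$.

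In either case, $w_\infty$ is a positive simple zero of $h$.

- In part 3, the $a_\ell$ are not all zero. Lemma 3.3 shows that $h$ is non-real at non-real points of the disc $|w|\le r$. It also shows that $h'<0$ on $[-r,r]$, and $h(0)=1$.
- In part 1, (19) gives $v_d=\varphi(w_d)Bv_d+o(1)$ in Euclidean norm. Multiplying by $B$ gives $Bv_d=\varphi(w_d)Bv_d+o(1)$. Thus $Bv_d=v_d+o(1)$, so $a_1=1$ and $h=F$. Hence $w_\infty=w_*$.

By Hurwitz's theorem, for large $d$ the function $h_d$ has exactly one zero, counting multiplicity, in a small disc centered at $w_\infty$. Since $h_d$ is real on the real axis, this zero is real. So $w_d>0$ and $h_d'(w_d)\ne0$, a contradiction. This proves (b).

*Step 4: In parts 1 and 3, the weights are positive and small.* Write the largest mode as $\lambda_*=d/\tilde w$. Since $r$ can be arbitrarily close to $w_*$, we have $\tilde w\le w_*+o(1)$. Since $\|\mathcal M(w)-I\|_\infty=O(|w|)$, the number $\tilde w$ is bounded away from zero. All matrices in this step are evaluated at $\lambda_*$.

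For a link $ij$, let $z_\ell=|\mathrm N_j\cap \mathrm N_{i,\ell}|/(\pi_\ell d)\le1+o(1)$. Apply (13) with every function equal to the indicator of $\mathrm N_j$. Then (16) becomes
$$W_{ij}=\frac{\tilde w}d\Big[1-\sum_\ell\varphi_\ell(z_\ell\tilde w)+o(1)\Big].$$
By (20), $W_{ij}\ge-o(1/d)$.

Let $\delta=(1-\max_\ell p_\ell)/2$, and call a link *ordinary* if $K_1(ij)\le(1-\delta)d$. On an ordinary link, some $z_\ell\le1-\delta$. So (20) gives $W_{ij}\ge c/d$.

By (14) with $m=2$, each agent has only $o(d)$ links that are not ordinary. The endpoints of such a link have at least $d/2$ common neighbors, and all but $o(d)$ of these are joined to both endpoints by ordinary links. Split $W=W^+-W^-$ into its entrywise positive and negative parts. It follows that $W^+$ is irreducible and that $W^-\le o(1)(W^+)^2$ entrywise.

Since the diagonal of $M$ is $1+o(1)$, we can write $2I-M=V-W^-$, where $V$ equals $W^+$ plus a positive diagonal matrix. Its row sums are bounded. Fix a small $\varepsilon>0$. For large $d$,
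$$(1-2\varepsilon)I+\varepsilon M=(I-\varepsilon V/2)^2-U,\qquad U=\varepsilon^2V^2/4-\varepsilon W^-\ge0.$$
The matrix $P=(I-\varepsilon V/2)^{-2}$ has positive entries by irreducibility. For small $\varepsilon$, we have $\|PU\|_\infty<1$. Hence
$$\big((1-2\varepsilon)I+\varepsilon M\big)^{-1}=\sum_{q\ge0}(PU)^qP$$
has positive entries. Because $M$ is singular and positive semidefinite, the top eigenspace of this inverse is $\ker M$. Perron's theorem gives (c).

Finally, $Mv=0$ and $\sum_jv_j=1$ give $(1+o(1))v_i=\sum_jW_{ij}v_j\le C/d$. Lemma 1 now proves parts 1 and 3.

*Step 5: A row-sum estimate for one group.* To reach every agent in part 2, we show that
$$\|B^3-B^2\|_\infty\to0.\tag{21}$$
Fix $i$, and let $e_i$ be the corresponding unit vector. The nonnegative vectors $u=B^2e_i$ and $u'=B^3e_i$ each have total mass $1+o(1)$. By (19),
$$\|u'-u\|_2\le\|B^2-B\|_2\|Be_i\|_2=o(d^{-1/2}).$$

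Let $Y=\{j:|\mathrm N_j\cap \mathrm N_i|\ge p^2d/2\}$. Counting paths of length two from $i$ gives $|Y|=O(d)$. The mass of $u$ outside $Y$ is $d^{-2}\sum_{h\in \mathrm N_i}|\mathrm N_h\setminus Y|$.

By (14), all but $o(d)$ agents $h\in \mathrm N_i$ satisfy $|\mathrm N_h\cap \mathrm N_i|\ge3pd/4$. For such an agent, apply (5) in her neighborhood to $X=\mathrm N_h\cap \mathrm N_i$ and $X'=\mathrm N_h\setminus Y$:
$$\tfrac34p^2d\,|X'|-o(d^2)\le e(X,X')\le\tfrac12p^2d\,|X'|.$$
Hence $|X'|=o(d)$, and $u$ has mass $o(1)$ outside $Y$.

By Cauchy–Schwarz, $\sum_{j\in Y}|u'_j-u_j|=o(1)$. Comparing total masses shows that $u'$ also has mass $o(1)$ outside $Y$. By symmetry of $B$, this proves (21).

*Step 6: Part 2.* Now $F=F_p=1-\varphi$. Wherever $F\ne0$,
$$(I-\varphi B)\Big(I+\varphi B+\frac{\varphi^2}{F}B^2\Big)=I+\frac{\varphi^3}{F}(B^2-B^3).$$
Take any compact set on which $F$ does not vanish. By (19) and (21), for large $d$ the inverse $\mathcal M^{-1}$ exists on this set and has uniformly bounded row sums. By (18), on this set,
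$$\|\mathcal M(w)^{-1}\mathbf 1-F(w)^{-1}\mathbf 1\|_\infty\to0.\tag{22}$$

Take $w_0$ from Lemma 3.2, and let $q$ be its multiplicity. Choose a small closed disc $\mathcal D$ centered at $w_0$ that avoids the real axis and all other zeros. Make it small enough that $F>0$ on $[0,r]$, where $r=\max_{w\in\mathcal D}|w|$. Then $\mathcal M$ is invertible on $[0,r]$, so no mode lies in $[d/r,\infty)$.

By (22), uniformly in $i$,
$$\oint_{\partial\mathcal D}(w-w_0)^{q-1}\big(\mathcal M(w)^{-1}\mathbf 1\big)_i\,dw\ \longrightarrow\ \oint_{\partial\mathcal D}\frac{(w-w_0)^{q-1}}{F(w)}\,dw\ne0.$$
So every row of $\mathcal M^{-1}$ has a pole in $\mathcal D$. It corresponds to a mode $\mu$ with $|\mu|\ge d/r$.

Let $y$ be the leading Laurent coefficient of that row of $M^{-1}$ at $\mu$. Since $M^{-1}M=I$, we have $yM(\mu)=0$. The entry bounds in Step 2 give $\max_j|y_j|\le(C/d)\sum_j|y_j|$. Thus $y$ has at least $d/C$ nonzero entries, and Lemma 2 proves part 2. ∎

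**Proof of Corollary 1:** All statements here hold with probability tending to one. The network is connected because $np_n-\log n\to\infty$.

If $p>0$, Hoeffding's inequality gives degrees $np+o(n)$. Together with a union bound over the $4^n$ pairs of sets, it also gives $e(X,Y)=p|X||Y|+o(n^2)$ for all $X,Y$. Theorem 1 applies with one group.

If $p=0$, put $d=np_n$. The average degree gives $\rho\ge(1-o(1))d$, and Chernoff's bound gives $\Delta\le10d$. For fixed $\delta>0$, a given pair has at least $\delta d$ common neighbors with probability at most $(ep_n/\delta)^{\delta d}=o(n^{-2})$. So $\tau=o(d)$.

Lei and Rinaldo (2015, Theorem 5.2) show that $\|A-\mathbb EA\|_2=O(\sqrt{np_n})$ with probability tending to one when $np_n\ge\log n$. The smallest eigenvalue of $\mathbb EA$ is $-p_n$, so $\rho_-=-o(d)$. Proposition 2 applies. ∎

**Proof of Proposition 3:** Define $B_m$ as in the proof of Theorem 1. Expanding (3) at infinity gives $M=I+\sum_{m\ge1}M_m\lambda^{-m}$, where
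$$\|M_m-(-d)^mB_m\|_\infty=O(d^{m-1})$$
for each fixed $m$. Put $y_t=\beta_{t+1}/d^t$, so that $y_0=\alpha_0$. Comparing coefficients in $\lambda M\hat\beta=\hat\alpha$ shows inductively that each $y_t$ is bounded, and that for $t\ge1$,
$$y_t=\sum_{m=1}^t(-1)^{m-1}B_my_{t-m}+O(1/d).\tag{23}$$

Each row of $B_m$ has $O(d)$ nonzero entries, each of size $O(1/d)$, and sums to $\kappa_m+o(1)$. By Hoeffding's inequality, $|(B_m\alpha_0)_j-\kappa_m\bar\alpha|>\delta$ has probability at most $2e^{-c\delta^2d}$ for large $d$. Take a union bound over $m\le t$ and the $O(d^t)$ agents within distance $t$ of $i$. If $\log n=o(d)$, take it over all agents.

By (7), $\gamma_0=1$ and $\gamma_t=\sum_{m=1}^t(-1)^{m-1}\kappa_m\gamma_{t-m}$. Outside the exceptional event, induction in (23) shows that for $1\le q\le t$, the vector $y_q$ is within $O(\delta)+o(1)$ of $\gamma_q\bar\alpha$ at all agents within distance $t-q$ of $i$. This proves part 1.

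For part 2, we use the Kruskal–Katona theorem in the form of Lovász (1979): a family of $\binom x{m+1}$ sets of size $m+1$, with real $x\ge m+1$, contains at least $\binom xm$ subsets of size $m$. Applied to the cliques in a neighborhood, it shows that $\kappa_m^{1/m}$ is nonincreasing. Thus $\kappa_{m+1}\le\kappa_m\sqrt{\kappa_2}\le\kappa_m/2$ for $m\ge2$.

We have $\gamma_1=\gamma_0=1$. Let $t\ge2$, and suppose $\gamma_q\ge\gamma_{q-1}/2>0$ for $1\le q<t$. Then the terms $\kappa_m\gamma_{t-m}$ are nonincreasing for $m\ge2$, so
$$\gamma_t\ge\gamma_{t-1}-\kappa_2\gamma_{t-2}\ge\gamma_{t-1}/2.$$
Part 2 follows by induction.

For part 3, Lemma 3.2 shows that the series for $1/F_p$ has radius of convergence at most $|w_0|$, and that $1/F_p$ has no singularity in $[0,|w_0|]$. By Pringsheim's theorem, a power series with nonnegative coefficients is singular at the positive point of its circle of convergence. So some $\gamma_t$ is negative. ∎
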